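\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\oo}{^{\circ\circ}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title[The number of multipliers for $C^{1,1}$ problems]{On the number of Lagrange multipliers in second-order conditions for $C^{1,1}$ problems under a rank-plus-one condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An and Tuyen showed that, at a local solution of a $C^{1,1}$ problem, every Lagrange multiplier satisfies a second-order necessary condition on a subcone of the critical cone. We measure how far these subcones can be enlarged by counting the multipliers needed to cover all critical directions. We assume the Mangasarian--Fromovitz constraint qualification and a rank-plus-one condition on the equality constraints and on the inequality constraints that can carry a positive multiplier. For $C^2$ data, two multipliers then suffice. For $C^{1,1}$ data with $N\ge2$ extreme multipliers, we prove that the worst case over all dimensions is exactly $\max\{2,\lceil N/2\rceil\}$. For $C^{1,1}$ data that are twice semidifferentiable, and also for semialgebraic $C^{1,1}$ data, it is $\log_2N+O(\log\log N)$. The lower bounds hold at isolated solutions of order~$2$.
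\end{abstract}

\maketitle

\section{Introduction}

When a nonlinear program has several Lagrange multipliers, the classical second-order necessary condition lets the multiplier depend on the critical direction; see \cite{BT80,BS}. Under the Mangasarian--Fromovitz constraint qualification (MFCQ) alone, this dependence cannot be removed; see, e.g., \cite{Ani}. Baccari and Trad \cite{BT} removed it on subspaces and half-subspaces of the critical cone when the multiplier set is a bounded segment. Andreani, Mart\'inez and Schuverdt \cite{AMS} conjectured that, under the MFCQ, one multiplier serves the critical subspace if the rank of the active gradients increases by at most one near the solution. After partial results in \cite{BHRV,Hae}, Mascarenhas \cite{Mas} proved the conjecture, and the constraint qualification was recently weakened in \cite{AHRS}. These results concern $C^2$ data. The rank condition then confines the relevant Hessian forms to a segment, so only two multipliers matter, however large the multiplier set is.

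For $C^{1,1}$ data, second-order conditions go back to Hiriart-Urruty, Strodiot and Nguyen \cite{HSN}. Versions based on the limiting second-order subdifferential appear in \cite{FL,KKMP}, among others. Our starting point is a theorem of An and Tuyen \cite[Theorem~3.5(ii)]{AT}. It states that, at a local solution $\bar x$ where the constraints are metrically subregular, each multiplier $(\lambda,\mu)$ has the property
\begin{equation}\label{cover}
\langle z,v\rangle\ge0\quad\text{for some } z\in\partial^2\Lag(\bar x,\lambda,\mu)(v)
\end{equation}
for all $v$ in the contingent cone $T(\bar x,X^0)$. Here $X^0$ is the part of the feasible set on which the constraints with $\lambda_i>0$ remain active. This cone can be much smaller than the critical cone, and we ask how far it can be enlarged.

Say that a multiplier \emph{covers} $v$ if \eqref{cover} holds, and let $\nu(\bar x)$ be the least number of multipliers that together cover all critical directions. In any improvement of the theorem, at least $\nu(\bar x)$ of the enlarged cones are needed to fill the critical cone. Suppose that the MFCQ holds and that the multiplier polytope has $N\ge2$ vertices. Then $\nu(\bar x)\le N$, with equality for some quadratic problems (Example~\ref{quadratic}). We therefore impose the rank-plus-one condition on the equality constraints and on the inequality constraints that can carry a positive multiplier; this is condition \eqref{R} below. The largest value of $\nu(\bar x)$, over problems of all dimensions, is then as follows.
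\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
Data & Largest value of $\nu(\bar x)$\\ \hline
$C^2$ & $2$\\
$C^{1,1}$ and twice semidifferentiable at $\bar x$ & $\log_2N+O(\log\log N)$\\
$C^{1,1}$ & $\max\{2,\lceil N/2\rceil\}$
\end{tabular}
\end{center}
The first row is essentially known \cite{Hae,Mas}. The other two are the results of this paper, and we know of no earlier bounds of either kind. Thus an assumption that reduces $N$ multipliers to two in the smooth case only halves their number when the gradients are merely Lipschitz.

For the upper bounds we factor a rank-one mapping through a metric tree, using a theorem of Esmayli and Haj\l asz \cite{EH} that builds on work of Wenger and Young \cite{WY}. We show that two critical directions are covered by a common extreme multiplier unless they lead into opposite branches of the tree. For the lower bounds we encode arbitrary intersecting families of sets, and arbitrary tournaments, as optimization problems. The logarithmic estimates also use the random tournaments of Erd\H{o}s \cite{Erd} and a weight function of Berlekamp \cite{Ber}.

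Section~\ref{S2} collects the tools. The upper bounds are proved in Section~\ref{S3} and the lower bounds in Section~\ref{S4}. Section~\ref{S5} transfers the examples to multiobjective problems, and the last section contains concluding remarks.

\section{Preliminaries}\label{S2}

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The coordinate vectors are $e_k$, and $\Delta$ is the unit simplex of $\R^N$. Given functions $F_1,\dots,F_N$ and $\lambda\in\Delta$, we put $F_\lambda=\sum_l\lambda_lF_l$. A function is of class $C^{1,1}$ if it is differentiable with a locally Lipschitz gradient.

For such a function $F$, the limiting second-order subdifferential is given by
\[
\partial^2F(x)(v)=\partial\langle v,\nabla F\rangle(x),
\]
where $\partial$ is the limiting subdifferential. Its convex hull is the Clarke subdifferential of $\langle v,\nabla F\rangle$; see \cite[Theorems~1.90 and~3.57]{Mor}. Consequently,
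\begin{equation}\label{CC}
F\oo(x;v):=\max_{z\in\partial^2F(x)(v)}\langle z,v\rangle
=\limsup_{x'\to x,\ t\downarrow0}\frac{\langle\nabla F(x'+tv)-\nabla F(x'),v\rangle}{t}.
\end{equation}
This is the second-order derivative of Cominetti and Correa \cite{CoCo}.

\begin{definition}
Let $\rho>0$. A function $F$ on a convex set is \emph{$\rho$-concave along $v$} if $t\mapsto F(x+tv)+\rho t^2$ is concave on its domain for every $x$. It is \emph{strongly concave along $v$} if this holds for some $\rho>0$.
\end{definition}

A differentiable function that is $\rho$-concave along $v$ satisfies
\begin{equation}\label{conc}
F(x+tv)\le F(x)+t\langle\nabla F(x),v\rangle-\rho t^2 .
\end{equation}
The next facts are immediate from \eqref{CC}.

\begin{proposition}\label{basic}
Let $F,F_1,\dots,F_N$ be of class $C^{1,1}$ on an open convex set $U$.

{\rm(i)} The number $F\oo(x;v)$ is sublinear in $F$, and it equals $\langle\nabla^2F(x)v,v\rangle$ if $F$ is $C^2$ near $x$. The function $(x,\lambda)\mapsto F_\lambda\oo(x;v)$ is upper semicontinuous.

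{\rm(ii)} $F$ is $\rho$-concave along $v$ on $U$ if and only if $F\oo(\cdot\,;v)\le-2\rho$ on $U$.
\end{proposition}

\begin{definition}
A $C^{1,1}$ function $F$ is \emph{twice semidifferentiable} at $\bar x$ if
\begin{equation}\label{quot}
F^t(x):=t^{-2}\bigl(F(\bar x+tx)-F(\bar x)-t\langle\nabla F(\bar x),x\rangle\bigr)
\end{equation}
has a limit as $t\downarrow0$ for every $x$.
\end{definition}

The limit is then positively homogeneous of degree~$2$. Semialgebraic $C^{1,1}$ functions are twice semidifferentiable, since a bounded semialgebraic function of one variable has one-sided limits.

A \emph{metric tree} is a geodesic metric space $Z$ in which any two points $\zeta,\zeta'$ are joined by a unique arc $[\zeta,\zeta']$. Given a root $\zeta_0\in Z$, we call the path components of $Z\setminus\{\zeta_0\}$ \emph{branches}. We use two standard properties (see \cite[Lemma~2.7]{EH}).
\begin{itemize}
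\item[(T1)] Every path from $\zeta$ to $\zeta'$ contains $[\zeta,\zeta']$.
\item[(T2)] If $\zeta,\zeta'$ lie in the same branch, then $[\zeta_0,\zeta]\cap[\zeta_0,\zeta']=[\zeta_0,\zeta^*]$ for a point $\zeta^*\ne\zeta_0$ of $[\zeta,\zeta']$.
\end{itemize}

\begin{theorem}[{see \cite[Theorem~1.9]{EH}}]\label{tree}
Let $Q$ be a closed Euclidean cube, and let $G\colon Q\to\R^N$ be Lipschitz with $\rank\nabla G\le1$ almost everywhere. Then there are a metric tree $Z$ and Lipschitz mappings $\pi\colon Q\to Z$ and $\gamma\colon Z\to\R^N$ such that $G=\gamma\circ\pi$.
\end{theorem}

\section{Second-order necessary conditions with few multipliers}\label{S3}

Consider the problem
\begin{equation}\tag{P}\label{P}
\min\{f(x)\mid x\in\R^n,\ g_i(x)\le0,\ i\in I,\ h_j(x)=0,\ j\in J\},
\end{equation}
where $I$ and $J$ are finite and all functions are of class $C^{1,1}$. Its Lagrangian is $\Lag(x,y)=f(x)+\sum_i\lambda_ig_i(x)+\sum_j\mu_jh_j(x)$, with $y=(\lambda,\mu)$. For a feasible point $\bar x$ with active index set $I^0$, the multiplier set and the critical cone are
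\begin{align*}
\Lambda&=\{(\lambda,\mu)\mid\lambda\ge0,\ \nabla_x\Lag(\bar x,\lambda,\mu)=0,\ \lambda_i=0\text{ for }i\notin I^0\},\\
C&=\{v\mid\langle\nabla f(\bar x),v\rangle=0,\ \langle\nabla g_i(\bar x),v\rangle\le0\ (i\in I^0),\ \langle\nabla h_j(\bar x),v\rangle=0\ (j\in J)\}.
\end{align*}
The MFCQ requires that the $\nabla h_j(\bar x)$ be linearly independent and that some $v$ orthogonal to them satisfy $\langle\nabla g_i(\bar x),v\rangle<0$ for all $i\in I^0$. At a local solution it implies that $\Lambda$ is a nonempty polytope and that the $\ell_1$ penalty is exact; see \cite{BS}.

Let $I^+$ be the set of indices $i$ such that $\lambda_i>0$ for some $(\lambda,\mu)\in\Lambda$, and let $c=((g_i)_{i\in I^+},(h_j)_{j\in J})$. Our \emph{rank-plus-one condition} is
\begin{equation}\tag{R}\label{R}
\rank\nabla c(x)\le\rank\nabla c(\bar x)+1\quad\text{for all $x$ near $\bar x$}.
\end{equation}
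In \cite{AMS} the same inequality is imposed with $I^0$ in place of $I^+$. That version is designed for the critical subspace, and it holds automatically whenever $C$ is pointed. Our examples for the table above satisfy both versions.

Recall that $y\in\Lambda$ covers $v$ if $\Lag(\cdot,y)\oo(\bar x;v)\ge0$, and that $\nu(\bar x)$ is the least size of a subset of $\Lambda$ that covers every $v\in C$.

\begin{theorem}\label{upper}
Let $\bar x$ be a local solution of \eqref{P} at which the MFCQ and \eqref{R} hold, and let $\Lambda$ have $N\ge2$ vertices. Then the following assertions hold.

{\rm(i)} $\nu(\bar x)\le\max\{2,\lceil N/2\rceil\}$.

{\rm(ii)} If the data are twice semidifferentiable at $\bar x$, then $\nu(\bar x)\le q$ for every positive integer $q$ with $2^q>(q+1)N$. In particular, $\nu(\bar x)\le\log_2N+\log_2\log_2N+O(1)$.

{\rm(iii)} If the data are of class $C^2$, then $\nu(\bar x)\le2$.

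In each case the multipliers can be chosen among the vertices of $\Lambda$.
\end{theorem}

We keep these assumptions for the rest of the section. Let $y^1,\dots,y^N$ be the vertices of $\Lambda$, and put
\[
E(v)=\{l\in[N]\mid y^l\text{ covers }v\},\qquad W=\ker\nabla c(\bar x).
\]
Multiplying the equation $\nabla_x\Lag(\bar x,y)=0$, $y\in\Lambda$, by $v\in C$ shows that $C\subset W$. We may assume that $C\ne\{0\}$.

\begin{proposition}\label{blowup}
There are functions $\varphi_1,\dots,\varphi_N\colon W\to\R$ such that:

{\rm(a)} $\varphi_l(0)=0$, $\nabla\varphi_l(0)=0$, and $\nabla\varphi_l$ is Lipschitz on $W$;

{\rm(b)} $\max_l\varphi_l\ge0$ on $C$;

{\rm(c)} if $v\in C$ and $l\notin E(v)$, then $\varphi_l$ is strongly concave along $v$ on $W$;

{\rm(d)} the mapping $G=(\varphi_l-\varphi_1)_{l\in[N]}$ satisfies $\rank\nabla G\le1$ on $W$.

They are positively homogeneous of degree $2$ if the data are twice semidifferentiable at $\bar x$, and they are quadratic forms if the data are $C^2$.
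\end{proposition}

\begin{proof}
We may assume that $\bar x=0$, $f(0)=0$ and $I=I^0$. By the Arzel\`a--Ascoli theorem, along some sequence $t_k\downarrow0$ the quotients \eqref{quot} of each data function $F$ converge in $C^1_{\rm loc}(\R^n)$ to a function $\widehat F$ with a Lipschitz gradient. Let $\widehat\Lag$ be the Lagrangian formed from these limits, and let $\varphi_l$ be the restriction of $\widehat\Lag(\cdot,y^l)$ to $W$. Then (a) and the last assertion are clear.

If $l\notin E(v)$, then by Proposition~\ref{basic} the function $\Lag(\cdot,y^l)$ is $\rho$-concave along $v$ near $0$ for some $\rho>0$. Its quotients are $\rho$-concave along $v$ on balls that exhaust $\R^n$, which gives (c).

For large $r$, the box $B=[0,r]^I\times[-r,r]^J$ contains $\Lambda$, and exactness of the penalty means that $\max_{y\in B}\Lag(x,y)\ge0$ near $0$. Take $x=t_kv+t_k^2u$ with $v\in C$ and $u\in\R^n$. Since $\langle\nabla_x\Lag(0,y),v\rangle\le0$ for $y\in B$, dividing by $t_k^2$ and passing to the limit gives
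\[
\max_{y\in B}\bigl[\langle\nabla_x\Lag(0,y),u\rangle+\widehat\Lag(v,y)\bigr]\ge0\quad\text{for all }u\in\R^n.
\]
By the minimax theorem, some $y\in B$ satisfies $\nabla_x\Lag(0,y)=0$ and $\widehat\Lag(v,y)\ge0$. This $y$ belongs to $\Lambda$, and (b) follows.

Finally, write $\nabla c(t_kx)=\nabla c(0)+t_k\nabla\widehat c(x)+o(t_k)$ in blocks for the decompositions $W^\perp\oplus W$ and $\operatorname{im}\nabla c(0)\oplus\ker\nabla c(0)^{T}$. The upper left block tends to an invertible matrix, and the off-diagonal blocks are $O(t_k)$. The Schur complement is therefore $t_kH(x)+o(t_k)$, where $H(x)$ is the lower right block of $\nabla\widehat c(x)$. By \eqref{R} it has rank at most one, so $\rank H(x)\le1$. Each $y^l-y^1$ can be regarded as an element of $\ker\nabla c(0)^T$, and $G_l=\langle y^l-y^1,\widehat c\rangle$ on $W$. This proves (d).
\end{proof}

By (a), (c) and \eqref{conc}, for each $v\in C$ there is $\rho>0$ such that
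\begin{equation}\label{neg}
\varphi_l(tv)\le-\rho t^2\quad\text{for all } l\notin E(v),\ t\ge0 .
\end{equation}
Hence $E(v)\ne\emptyset$ by (b). So the $N$ vertices always cover $C$, and this conclusion does not use \eqref{R}.

Apply Theorem~\ref{tree} to $G$ on a cube in $W$ containing the ball of radius $2$ about the origin. Take $\zeta_0=\pi(0)$ as the root, so that $\gamma(\zeta_0)=0$. Put
\[
V=\{v\in C\mid\|v\|=1,\ E(v)\ne[N]\}.
\]
A nonempty set of vertices covers $C$ as soon as it covers $V$. For $v\in V$ and $t>0$, we have $G(tv)\ne0$ by (b) and \eqref{neg}. Thus the points $\pi(tv)$, $0<t\le1$, lie in one branch, which we denote by $Y(v)$. By (T1), every point of the arc $(\zeta_0,\pi(v)]$ is one of these points. In particular, $\gamma$ does not vanish on this arc.

\begin{definition}
The \emph{tangent} of $v\in V$ is the limit $d(v)$ of $\gamma(\zeta)/\|\gamma(\zeta)\|$ as $\zeta\to\zeta_0$ along $(\zeta_0,\pi(v)]$, if this limit exists. Two directions $v,v'\in V$ are \emph{opposite} if both have tangents and $d(v')=-d(v)$.
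\end{definition}

By (T2), the tangent depends only on the branch $Y(v)$. For $d\in\R^N$, let $\iota(d)$ be the first index at which $d$ has its largest coordinate.

\begin{lemma}\label{owner}
Let $v,v'\in V$.

{\rm(i)} If $Y(v)=Y(v')$, then $E(v)\cap E(v')\ne\emptyset$.

{\rm(ii)} Suppose that $v$ has a tangent, and let $i=\iota(d(v))$ and $\eps>0$. If $\pi(tv)$ lies on $(\zeta_0,\pi(v)]$ close enough to $\zeta_0$, where $0<t\le 1$, then $\varphi_i(tv)\ge-\eps\|G(tv)\|$. Moreover, $i\in E(v)$.
\end{lemma}

\begin{proof}
(i) By (T2), $\pi(tv)=\pi(t'v')$ for some $t,t'\in(0,1]$, so $G(tv)=G(t'v')$. For $l=\iota(G(tv))$, both $\varphi_l(tv)$ and $\varphi_l(t'v')$ are nonnegative by (b). Now apply \eqref{neg}.

(ii) By (b), we have $\varphi_i\ge G_i-\max_lG_l$ on $C$. This gives the first claim, because $G(tv)/\|G(tv)\|$ is close to $d(v)$. Since $\|G(tv)\|\le{\rm const}\cdot t^2$ and $\eps$ is arbitrary, \eqref{neg} forces $i\in E(v)$.
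\end{proof}

The next proposition is the main step.

\begin{proposition}\label{cross}
Two directions $v,v'\in V$ are opposite in each of the following cases.

{\rm(A)} $E(v)\cap E(v')=\emptyset$.

{\rm(B)} Both have tangents, $\iota(d(v))\notin E(v')$ and $\iota(d(v'))\notin E(v)$. In addition, either the $\varphi_l$ are positively homogeneous of degree $2$, or $E(v)\cup E(v')\ne[N]$.
\end{proposition}

\begin{proof}
In both cases $Y(v)\ne Y(v')$, by Lemma~\ref{owner}. We regard $\varphi_l$, $G$ and $\pi$ as functions of $(a,b)\in[0,1]^2$ by evaluating them at $av+bv'\in C$. Fix one constant $\rho>0$ in (c) for both directions, and put
\[
\Gamma=\{(a,b)\in[0,1]^2\setminus\{0\}\mid\pi(a,b)=\zeta_0\}.
\]
All the $\varphi_l$ coincide on $\Gamma$. By (a) and \eqref{neg}, there is $\eta\in(0,1)$ such that some $\varphi_l$ is negative on the sector $\{a>0,\ b\le\eta a\}$. By (b), $G$ does not vanish there, so $\pi$ maps this sector into $Y(v)$. Decreasing $\eta$, we may assume that it also maps $\{b>0,\ a\le\eta b\}$ into $Y(v')$. In particular, $\eta<b/a<1/\eta$ on $\Gamma$.

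\smallskip
\emph{Step 1.} Put $\delta=\rho/4$. We claim that for every $P=(a,b)\in\Gamma$ close to $0$ there are $l\notin E(v')$ and $l'\notin E(v)$ with
\begin{equation}\label{H}
\varphi_l(P)-b\,\partial_b\varphi_l(P)\ge\delta b^2,\qquad
\varphi_{l'}(P)-a\,\partial_a\varphi_{l'}(P)\ge\delta a^2 .
\end{equation}
By symmetry it suffices to find $l$. By \eqref{conc}, any $l\notin E(v')$ with $\varphi_l(a,0)\ge0$ will do. In case (A), such an index exists by (b) and \eqref{neg}. In the homogeneous case of (B), we have $d(v)=G(v)/\|G(v)\|$, and we take $l=\iota(d(v))$.

In the remaining case, let $l=\iota(d(v))$ and choose $k\notin E(v)\cup E(v')$. Let $\zeta^*$ be the point given by (T2) for $\pi(a,0)$ and $\pi(1,0)$. Applying (T1) to the images of the segments from $(a,0)$ to $P$ and from $(a,0)$ to $(1,0)$, we obtain
\[
\zeta^*=\pi(a,b_0)=\pi(t,0)\quad\text{for some }b_0\in[0,b],\ t\in[a,1].
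\]
As $P\to0$, we have $\zeta^*\to\zeta_0$ and $\|G(t,0)\|=\|G(a,b_0)\|=O(b^2)$. Lemma~\ref{owner}(ii) therefore gives $\varphi_l(t,0)\ge-o(b^2)$. Moreover $\varphi_k(t,0)\le\varphi_k(a,0)$, since $\varphi_k(\cdot,0)$ is concave with derivative zero at $0$. Hence
\[
(\varphi_l-\varphi_k)(a,b_0)=(\varphi_l-\varphi_k)(t,0)\ge-\varphi_k(a,0)-o(b^2).
\]
Let $\ell$ be the tangent line of $\varphi_l(a,\cdot)$ at $b$, and put $\psi=\ell-\varphi_k(a,\cdot)$. Then $\psi(b)=0$ and $s\mapsto\psi(s)-\rho s^2$ is convex. By \eqref{conc} for $\varphi_l$,
\[
\psi(b_0)\ge\rho(b-b_0)^2-\varphi_k(a,0)-o(b^2).
\]
The right side is positive for small $P$, because $-\varphi_k(a,0)\ge\rho a^2\ge\rho\eta^2b^2$. Thus $\psi'(b_0)<0$, and so $\psi(0)\ge\psi(b_0)+\rho b_0^2$. It follows that
\[
\ell(0)=\psi(0)+\varphi_k(a,0)\ge\rho(b-b_0)^2+\rho b_0^2-o(b^2)\ge\tfrac12\rho b^2-o(b^2),
\]
which proves \eqref{H}.

\smallskip
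\emph{Step 2.} For $a,b>0$ define
\[
\Psi_l(a,b)=\frac{\varphi_l(a,b)}{ab}+\delta\log(a+b).
\]
On $\Gamma$ these functions have a common value $\Psi$, and $\Psi-\delta\log(a+b)$ is bounded there. Since $Y(v)\ne Y(v')$, the segment from $(\eps,0)$ to $(0,\eps)$ meets $\Gamma$ for every $\eps\in(0,1)$. Let $P=(a,b)$ minimize $\Psi$ on the compact set of points of $\Gamma$ with coordinate sum at least $\eps$. Then $a+b\le{\rm const}\cdot\eps$. Fix $\eps$ so small that $a,b\le\eta$ and that \eqref{H} holds at $P$.

The function $s\mapsto\varphi_l(a,s)+\delta s^2$ is concave. The value of its tangent line at $0$, namely $\varphi_l(a,s)-s\,\partial_b\varphi_l(a,s)-\delta s^2$, is therefore nondecreasing in $s>0$. By \eqref{H}, it is nonnegative for $s\ge b$. Thus
\begin{equation}\label{down}
\partial_b\Psi_l(a,s)\le-\frac\delta a+\frac\delta{a+s}<0\quad\text{for }s\ge b.
\end{equation}
In the same way, $\partial_a\Psi_{l'}(s,b)<0$ for $s\ge a$.

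By \eqref{down} and the minimality of $P$, the segment $\{a\}\times(b,1]$ misses $\Gamma$. It ends in the sector of $v'$, so $\pi$ maps it into $Y(v')$. Likewise $\pi$ maps $(a,1]\times\{b\}$ into $Y(v)$. Hence, for small $r>0$, the segment from $P+(r,0)$ to $P+(0,r)$ contains a point $P_r\in\Gamma$.

Suppose that the derivative of $G$ with respect to $(a,b)$ vanishes at $P$. Then all $\Psi_l$ have the same gradient at $P$, and both its components are negative. This gives $\Psi(P_r)<\Psi(P)$ for small $r$, a contradiction. By (d), the derivative therefore equals $d\,\xi^T$ with $\|d\|=1$ and $\xi\in\R^2\setminus\{0\}$.

\smallskip
\emph{Step 3.} Near $P$ the mapping $G$ has constant rank one. So $P$ has a neighborhood $U$ that the $C^1$ arc $\{G=0\}$ divides into two connected open sets $U_\pm$, with $P\pm r\xi\in U_\pm$ for small $r>0$. Each of $U_\pm$ is mapped by $\pi$ into a single branch. The preimages of $Y(v)$ and $Y(v')$ are open and meet $U$, so both meet $U_+\cup U_-$. After changing the signs of $d$ and $\xi$ if necessary, we have $\pi(U_+)\subset Y(v)$ and $\pi(U_-)\subset Y(v')$.

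By (T1) and (T2), the image under $\pi$ of the segment from $P$ to $P+r\xi$ contains a nontrivial initial piece of $[\zeta_0,\pi(v)]$, for every small $r>0$. Since $G(P+r\xi)=r\|\xi\|^2d+o(r)$, the tangent $d(v)$ exists and equals $d$. Similarly $d(v')=-d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
(i) The case $N=2$ was settled after \eqref{neg}. Let $N\ge3$ and $k=\lceil N/2\rceil$, and suppose that no $k$ vertices cover $C$. Then for every nonempty $A\subset[N]$ with $|A|\le k$ there is $v_A\in V$ with $E(v_A)\cap A=\emptyset$. Fix $A$ with $|A|=\lfloor N/2\rfloor$, and put $v=v_A$ and $v'=v_{[N]\setminus A}$. The sets $E(v)$ and $E(v')$ are disjoint, so $v$ and $v'$ are opposite by Proposition~\ref{cross}(A). By Lemma~\ref{owner},
\[
i:=\iota(d(v))\in E(v),\qquad i':=\iota(d(v'))\in E(v').
\]

If $N$ is odd, let $u=v_{A\cup\{i\}}$. Then $E(u)\cap E(v')=\emptyset$, so $d(u)=-d(v')=d(v)$. Hence $i\in E(u)$, a contradiction.

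If $N$ is even, choose a set $B$ of size $k\ge2$ containing $i$ and $i'$, and let $u=v_B$. This direction has a tangent, because it is opposite to $v_{[N]\setminus B}$. The index $\iota(d(u))$ lies in at most one of $E(v)$ and $E(v')$. By symmetry, assume that it is not in $E(v)$. We also have $i\notin E(u)$ and $i'\notin E(v)\cup E(u)$. Proposition~\ref{cross}(B) gives $d(u)=-d(v)=d(v')$. Hence $i'\in E(u)$, again a contradiction.

\smallskip
(ii) Now every $v\in V$ has the tangent $G(v)/\|G(v)\|$. The sets $V_i=\{v\in V\mid\iota(d(v))=i\}$ partition $V$, and $y^i$ covers $V_i$. For $j\ne i$, write $j\to i$ if
\[
\iota(-d(v))=j\quad\text{for every }v\in V_i\text{ with }j\notin E(v).
\]
At least one of $j\to i$ and $i\to j$ holds. Otherwise there are $v\in V_i$ and $v'\in V_j$ with $j\notin E(v)$, $i\notin E(v')$ and $\iota(-d(v))\ne j$, contrary to Proposition~\ref{cross}(B). Furthermore, if $j\to i$ and $j'\to i$ with $j\ne j'$, then $y^j$ and $y^{j'}$ together cover $V_i$. It thus suffices to find $D\subset[N]$ with $|D|\le q$ such that every $i\notin D$ receives two arrows from $D$.

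We build $D$ greedily, using Berlekamp's weight function \cite{Ber}. Suppose that $r\ge1$ choices remain. Let $n_0$ and $n_1$ count the indices outside $D$ that receive no arrow and exactly one arrow from $D$, respectively. Stop if $n_0+n_1=0$. Otherwise give these indices the weights $w_i=r-1$ and $w_i=1$, respectively. Summing over them, we have
\[
\sum_jw_j\Bigl(w_j+\sum_{i:\,j\to i}w_i\Bigr)\ge\frac12\Bigl(\sum_iw_i\Bigr)^2 .
\]
So for one of these indices $j$, the bracket on the left is at least half of the total weight. Add this $j$ to $D$. The new counts satisfy
\[
rn_0'+n_1'\le rn_0+n_1-\tfrac12\bigl((r-1)n_0+n_1\bigr)=\tfrac12\bigl((r+1)n_0+n_1\bigr).
\]
After $q$ choices we have $n_0+n_1\le2^{-q}(q+1)N<1$, as required.

\smallskip
(iii) This is the mechanism of \cite{Hae,Mas}. If $G=0$, any vertex covers $C$. Otherwise, Euler's identity $\nabla G(x)x=2G(x)$ and (d) show that $G/\|G\|$ is locally constant where $G\ne0$. Being polynomial, $G$ takes all its values in one line $\R d$. By (b) and \eqref{neg}, the vertices with indices $\iota(d)$ and $\iota(-d)$ cover $C$.
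\end{proof}

\section{Lower bounds on the number of multipliers}\label{S4}

We now show that Theorem~\ref{upper}(i) is exact and that the leading term in Theorem~\ref{upper}(ii) is optimal. Recall that $\bar x$ is an \emph{isolated local solution of order $2$} if $f(x)\ge f(\bar x)+\rho\|x-\bar x\|^2$ for some $\rho>0$ and all feasible $x$ near $\bar x$. All our examples have the variables $(x_0,x)\in\R\times\R^n$ and the form
\begin{equation}\tag{Q}\label{Q}
\min\Bigl\{x_0\Bigm|\varphi_l(x)+K\!\!\sum_{1\le j<k\le n}\!\!x_jx_k-x_0\le0,\ l\in[N];\ \ -x_k\le0,\ k\in[n]\Bigr\}.
\end{equation}

\begin{lemma}\label{epi}
Let $\varphi_1,\dots,\varphi_N\colon\R^n\to\R$ have $L$-Lipschitz gradients, with $\varphi_l(0)=0$ and $\nabla\varphi_l(0)=0$. Suppose that
\begin{equation}\label{axes}
\max_l\varphi_l(te_k)\ge t^2\quad\text{for all }t>0,\ k\in[n],
\end{equation}
and let $K\ge L\sqrt n$. Then the following assertions hold at the origin.

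{\rm(i)} It is an isolated local solution of order $2$ of \eqref{Q}, and the MFCQ holds.

{\rm(ii)} $\Lambda=\Delta\times\{0\}$ and $C=\{0\}\times\R^n_+$. If $\varphi_\lambda$ is strongly concave along $e_k$, then the multiplier $(\lambda,0)$ does not cover $(0,e_k)$.

{\rm(iii)} If $(\varphi_l-\varphi_1)_l$ has a Jacobian of rank at most one everywhere, then the rank-plus-one inequality holds for every subfamily of the constraints. In particular, \eqref{R} holds.
\end{lemma}

\begin{proof}
Let $x\ge0$ have largest coordinate $x_k=t$, and let $r$ be the sum of its other coordinates. Then $|\varphi_l(x)-\varphi_l(te_k)|\le L\|x\|r\le Ktr$, while the sum in \eqref{Q} is at least $tr$. Hence
\begin{equation}\label{growth}
\max_l\varphi_l(x)+K\sum_{i<j}x_ix_j\ge t^2\ge\|x\|^2/n .
\end{equation}
Feasible points with $x_0\le1$ therefore satisfy $(n+1)x_0\ge x_0^2+\|x\|^2$. The vector of ones verifies the MFCQ, and (i) follows.

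The formulas in (ii) are read off from the gradients at the origin. For $\lambda\in\Delta$, the Lagrangian differs from $\varphi_\lambda$ by a function that is affine in each $x_k$, which gives the rest of (ii).

For (iii), consider a subfamily that contains $s$ bound constraints and at least one other constraint. Its gradients have rank $s+1$ at the origin and at most $s+2$ elsewhere. A subfamily of bound constraints has constant rank.
\end{proof}

From now on we identify $(\lambda,0)$ with $\lambda$ and $(0,e_k)$ with $e_k$.

\begin{example}\label{quadratic}
Let $n=N$ and $\varphi_l(x)=4x_l^2-3\|x\|^2$. A multiplier covers $e_k$ only if $\lambda_k\ge3/4$, so $\nu(0)=N$. Thus without \eqref{R} the bound $N$ cannot be improved. For $N=2$, condition \eqref{R} holds. Repeating one of the two nonlinear constraints gives, for each $N\ge2$, a quadratic problem that satisfies \eqref{R} and has $\nu(0)=2$.
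\end{example}

The next lemma lets us work on the orthant only. Put $\sigma=x_1+\dots+x_n$. Given $\alpha>1$, call a function $F$ \emph{self-similar} if $F(\alpha x)=\alpha^2F(x)$ for all $x$ in its domain. In that case $F\oo(\alpha x;v)=F\oo(x;v)$, so $F\oo$ is determined by its values on the compact shell $1\le\|x\|\le\alpha$.

\begin{lemma}\label{extend}
Let $n\ge2$, and let $\Delta_1,\dots,\Delta_n\subset\Delta$ be compact. On $\{\sigma>0\}$, let
\begin{equation}\label{form}
F_l(x)=w(x)-\sum_{j=1}^n\Theta_{jl}(u_j(x)),\quad l\in[N].
\end{equation}
Here $w$ is $C^2$, each $\Theta_{jl}\colon\R\to\R$ is $C^{1,1}$ and vanishes on $(-\infty,0]$, all these functions are self-similar with the same $\alpha$, and the $u_j$ are linear. Suppose that, at every $x\in\R^n_+\setminus\{0\}$,

{\rm(i)} at most one of the numbers $u_j(x)$ is nonnegative;

{\rm(ii)} $F_\lambda\oo(x;e_k)<0$ for all $k\in[n]$ and $\lambda\in\Delta_k$.

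\noindent Then there are functions $\varphi_l\colon\R^n\to\R$ with Lipschitz gradients that vanish to first order at $0$ and agree with $F_l$ on $\R^n_+\setminus\{0\}$. The Jacobian of $(\varphi_l-\varphi_1)_l$ has rank at most one everywhere, and $\varphi_\lambda$ is strongly concave along $e_k$ for $\lambda\in\Delta_k$. If $w$ and the $\Theta_{jl}$ are semialgebraic, so are the $\varphi_l$.
\end{lemma}

\begin{proof}
The closed cones $O_\eta=\{x\mid x_j+\eta\sigma\ge0\text{ for all }j\}$ decrease to $\R^n_+$ as $\eta\downarrow0$, and $\sigma>0$ on $O_\eta\setminus\{0\}$. By self-similarity, upper semicontinuity and compactness, (i) and (ii) hold on $O_{3\eta}\setminus\{0\}$ for some $\eta>0$.

Take a nonnegative piecewise polynomial $C^2$ function $\chi_0$ that equals $0$ on $(-\infty,-3\eta]$ and $1$ on $[-2\eta,\infty)$. Put $\chi(x)=\prod_j\chi_0(x_j/\sigma)$ if $\sigma>0$, and $\chi(x)=0$ otherwise. Then $\chi$ is $C^2$ away from the origin. Extend $\chi w$ by zero, and define
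\[
\varphi_l=\chi w-\sum_j\Theta_{jl}(\chi u_j)-M\psi,\qquad\psi(x)=\sum_j\min\{x_j+\eta\sigma,0\}^2 ,
\]
with $M>0$. These functions are self-similar and $C^{1,1}$ away from $0$. So they vanish to first order at $0$ and have globally Lipschitz gradients. They agree with $F_l$ on $\R^n_+\setminus\{0\}$. At any point, at most one function $\chi u_j$ is positive. All vectors $\nabla(\varphi_l-\varphi_1)$ are multiples of its gradient, and they vanish if there is no such function.

Let $\lambda\in\Delta_k$. Near a point of $O_\eta\setminus\{0\}$ we have $\varphi_\lambda=F_\lambda-M\psi$ with $\psi$ convex, so $\varphi_\lambda\oo(\cdot\,;e_k)<0$ there. Outside $O_\eta$ we have $(-\psi)\oo(\cdot\,;e_k)\le-2\eta^2$, so the same inequality holds if $M$ is large. By self-similarity and upper semicontinuity, $\varphi_\lambda\oo(\cdot\,;e_k)$ has a negative upper bound on $\R^n\setminus\{0\}$. This gives strong concavity, with one constant, on the lines parallel to $e_k$ that miss the origin. It extends to the remaining line by continuity.
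\end{proof}

\begin{theorem}\label{family}
Let $n\ge2$, and let $E_1,\dots,E_n\subset[N]$ be pairwise intersecting sets. There is a problem \eqref{Q} with $C^{1,1}$ data such that:

{\rm(i)} the origin is an isolated local solution of order $2$, the MFCQ and \eqref{R} hold there, the multiplier set is $\Delta$, and $e_1,\dots,e_n$ are critical directions;

{\rm(ii)} a multiplier $\lambda$ does not cover $e_k$ if $\lambda_l\ge1/N$ for some $l\notin E_k$.
\end{theorem}

\begin{proof}
Let $\Delta_k$ be the compact set of multipliers described in (ii). By Lemmas~\ref{epi} and~\ref{extend}, it suffices to construct functions \eqref{form} that satisfy \eqref{axes} and the hypotheses of Lemma~\ref{extend}. We let the coefficient of $x_jx_k$ vary with $\log\sigma$, as in the classical function $x_1x_2\log\|x\|$. It will increase only at scales reserved for a common element of $E_j$ and $E_k$.

\smallskip
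\emph{Step 1: the functions.} For $l\in[N]$, choose smooth $1$-periodic functions $\beta_l,\omega_l\ge0$ such that $\beta_l$ has mean value $1$, $\omega_l=1$ on the support of $\beta_l$, and the supports of the $\omega_l$ are pairwise disjoint. Let $\kappa_l$ be a primitive of $\beta_l-1$; it is also $1$-periodic. For $j\ne k$, choose $l_{jk}=l_{kj}\in E_j\cap E_k$. Put
\[
\theta_{jl}=1\quad\text{if }l\notin E_j,\qquad
\theta_{jl}=\sum_{i\in E_j\setminus\{l\}}\omega_i\quad\text{if }l\in E_j .
\]
With constants $M,\eps>0$ to be chosen, and with $s=\eps\log\sigma$, define $F_l$ by \eqref{form} and
\begin{gather*}
u_j(x)=x_j-\tfrac35\sigma,\qquad\Theta_{jl}(t)=M\,\theta_{jl}(\eps\log t)\,t^2\quad(t>0),\\
w(x)=\|x\|^2+9\sum_{j<k}\Bigl[\eps^{-1}\kappa_{l_{jk}}(s)\,x_jx_k+72\,\beta_{l_{jk}}(s)\,\frac{x_j^2x_k^2}{\sigma^2}\Bigr].
\end{gather*}
The functions $w$ and $\Theta_{jl}$ are self-similar with $\alpha=e^{1/\eps}$. Uniformly in $t>0$,
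\begin{equation}\label{Theta}
\Theta_{jl}''(t)=2M\theta_{jl}(\eps\log t)+O(M\eps).
\end{equation}
In particular $\Theta_{jl}$, extended by zero, is $C^{1,1}$. Hypothesis (i) of Lemma~\ref{extend} holds because $3/5>1/2$.

At $x=te_k$ we have $w=t^2$, and only $u_k$ is positive. Since the $\omega_i$ have disjoint supports, at every argument one of the functions $\theta_{kl}$, $l\in E_k$, vanishes. So the $F_l$ satisfy \eqref{axes}.

\smallskip
\emph{Step 2: two-dimensional faces.} Fix $k$ and $\lambda\in\Delta_k$, and choose $l\notin E_k$ with $\lambda_l\ge1/N$. Let $\Sigma_k$ be the set of points of $\R^n_+\setminus\{0\}$ with at most one positive coordinate besides $x_k$. Take $x=x_je_j+x_ke_k\in\Sigma_k$ with $j\ne k$, and put $\tau=x_k/\sigma$ and $\beta=\beta_{l_{jk}}(s)$. On the line through $x$ parallel to $e_k$, only the pair $\{j,k\}$ contributes to the sum in $w$. Differentiation gives
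\begin{equation}\label{wkk}
\partial_k^2w(x)=2-9(1-\tau)(2-\tau)+9\beta(1-\tau)\bigl[2-\tau+144(1-\tau)^2(1-3\tau)\bigr]+O(\eps).
\end{equation}
Apart from the error term, the right side is bounded by a constant $M_0$ that does not depend on $M$ or $\eps$. Choose $M$ so that $8M/(25N)\ge M_0+2$.

By \eqref{Theta}, each term $-\lambda_{l'}\Theta_{il'}(u_i)$ contributes at most $O(M\eps)$ to $F_\lambda\oo(x;e_k)$. We distinguish three cases.

If $3/8\le\tau\le2/3$, the square bracket in \eqref{wkk} is at most $2-144\cdot\frac19\cdot\frac18=0$. Also $9(1-\tau)(2-\tau)\ge4$. So $\partial_k^2w(x)\le-2+O(\eps)$. The same bound holds if $\tau\le3/8$ and $\beta=0$.

If $\tau\le3/8$ and $\beta>0$, then $u_j(x)/\sigma=2/5-\tau\in[1/40,2/5]$. Hence $\eps\log u_j(x)=s+O(\eps)$. We have $\omega_{l_{jk}}(s)=1$, and $l\ne l_{jk}$ because $l_{jk}\in E_k$. Therefore $\theta_{jl}(s)=1$, whether or not $l\in E_j$. Since $\partial_ku_j=-3/5$, the term $-\lambda_l\Theta_{jl}(u_j)$ contributes at most $-18M/(25N)+O(M\eps)$.

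If $\tau\ge2/3$, then $u_k(x)>0$, $\partial_ku_k=2/5$ and $\theta_{kl}\equiv1$. The term $-\lambda_l\Theta_{kl}(u_k)$ contributes at most $-8M/(25N)$.

In all cases $F_\lambda\oo(x;e_k)\le-2+O(M\eps)$, uniformly in $k$, $\lambda\in\Delta_k$ and $x\in\Sigma_k$. Fix $\eps$ so small that this bound is negative.

\smallskip
\emph{Step 3: the rest of the orthant.} Let $S(x)=\sigma^{-1}\sum_{i<j<k}x_ix_jx_k$, which vanishes on the axes. If $p_1,p_2,p_3$ are the first three elementary symmetric polynomials in the variables other than $x_k$, then
\[
S=\frac{x_kp_2+p_3}{x_k+p_1},\qquad\partial_k^2S=-\frac{2(p_1p_2-p_3)}{\sigma^3}.
\]
On the orthant, $p_1p_2-p_3\ge\sum x_i^2x_j$, where the sum runs over distinct $i,j\ne k$. So $\partial_k^2S\le0$ on $\R^n_+\setminus\{0\}$, with strict inequality outside $\Sigma_k$. The set
\[
\{(x,\lambda)\in\R^n_+\times\Delta_k\mid1\le\|x\|\le\alpha,\ F_\lambda\oo(x;e_k)\ge0\}
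\]
is compact, and by Step~2 it contains no point with $x\in\Sigma_k$. Hence $\partial_k^2S$ has a negative upper bound on it. After a large multiple of $S$ is added to $w$, hypothesis (ii) of Lemma~\ref{extend} holds for every $k$. Condition \eqref{axes} and the other hypotheses are unaffected.
\end{proof}

\begin{corollary}\label{exact}
Let $N\ge2$. Among local solutions of $C^{1,1}$ problems that satisfy the MFCQ and \eqref{R} and have $N$ extreme multipliers, the largest value of $\nu(\bar x)$ is exactly $\max\{2,\lceil N/2\rceil\}$. It is attained at an isolated local solution of order~$2$.
\end{corollary}

\begin{proof}
Theorem~\ref{upper}(i) gives the upper bound, and Example~\ref{quadratic} settles $N=2$. For $N\ge3$, apply Theorem~\ref{family} to the family of all subsets of $[N]$ of size $\lfloor N/2\rfloor+1$. Given fewer than $\lceil N/2\rceil$ multipliers, choose for each of them an index $l$ with $\lambda_l\ge1/N$. At least $\lfloor N/2\rfloor+1$ indices are not chosen, so some $E_k$ contains no chosen index. None of the given multipliers covers $e_k$.
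\end{proof}

\begin{remark}
The number of variables in this proof is exponential in $N$. Much smaller examples already exceed the logarithmic bound. If the $E_k$ are the lines of a projective plane of order $r$, then $n=N=r^2+r+1$, and a set meeting all lines has at least $r+1$ points. This gives $\nu(0)>\sqrt N$ with $N+1$ variables and $2N$ constraints.
\end{remark}

By Theorem~\ref{upper}(ii), some oscillation between scales is necessary for linear growth. Even without it, no constant bound is possible.

\begin{theorem}\label{tournament}
For all sufficiently large $N$, there is a problem \eqref{Q} with $n=N$ and semialgebraic $C^{1,1}$ data that satisfies assertion {\rm(i)} of Theorem~\ref{family} and has
\[
\nu(0)>\log_2N-2\log_2\log_2N .
\]
\end{theorem}

\begin{proof}
Take a tournament on $[N]$, so that exactly one of $j\to k$ and $k\to j$ holds for $j\ne k$. Put $a_{jk}=3$ if $j\to k$, and $a_{jk}=1/2$ if $k\to j$. Define
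\[
u_j(x)=x_j-\sum_{k\ne j}a_{jk}x_k,\qquad
F_l(x)=-\|x\|^2+2u_l(x)_+^2-2\sum_{j\ne l}u_j(x)_+^2 .
\]
These functions have the form \eqref{form}, and $F_k(te_k)=t^2$. Suppose that $x\ge0$, $j\to k$, and $u_j(x),u_k(x)\ge0$. Then $x_j\ge3x_k\ge\frac32x_j$, so $x_j=0$, and $u_j(x)\ge0$ forces $x=0$. This verifies hypothesis (i) of Lemma~\ref{extend}.

Let $\Delta_k$ consist of those $\lambda\in\Delta$ that have a largest coordinate $\lambda_l$ with $k\to l$. In
\[
F_\lambda(x)=-\|x\|^2+\sum_j(4\lambda_j-2)\,u_j(x)_+^2 ,
\]
the coefficients with $j\ne l$ are then nonpositive, and the remaining one is at most $2$. Hence $F_\lambda\oo(x;e_k)\le-2+4a_{lk}^2=-1$. Lemmas~\ref{extend} and~\ref{epi} give a semialgebraic problem \eqref{Q} with the required properties in which no $\lambda\in\Delta_k$ covers $e_k$.

Suppose that some multipliers cover all the $e_k$. Choose the index of a largest coordinate in each of them, and let $D$ be the set of chosen indices. Then $D$ is dominating: every $k\notin D$ satisfies $l\to k$ for some $l\in D$. Following Erd\H{o}s \cite{Erd}, orient the pairs independently and uniformly at random. The probability that there is a dominating set of size $q$ is at most
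\[
\binom Nq(1-2^{-q})^{N-q}\le\exp\bigl(q\ln N-(N-q)2^{-q}\bigr).
\]
For $q=\lfloor\log_2N-2\log_2\log_2N\rfloor$, the exponent is at most $(\ln2-1+q/N)(\log_2N)^2$, which is negative for large $N$. So some tournament gives $\nu(0)\ge q+1$.
\end{proof}

\section{Lower bounds in multiobjective optimization problems}\label{S5}

Consider the problem
\begin{equation}\tag{MP}\label{MP}
\operatorname{Min}_{\R^N_+}\{(f_1(x),\dots,f_N(x))\mid x\in\R^n_+\},
\end{equation}
where the $f_l$ are of class $C^{1,1}$ and vanish to first order at $0$. In the terminology of \cite[Section~5]{AT}, the critical directions at $0$ form the cone $\R^n_+$. Up to a positive factor, the multipliers are the weights $\lambda\in\Delta$, and the corresponding Lagrangian is $f_\lambda$. The origin is an isolated local solution of order~$2$ if $\max_lf_l(x)\ge\rho\|x\|^2$ for some $\rho>0$ and all $x\ge0$ near $0$.

\begin{corollary}
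For every $N\ge3$ there is a problem \eqref{MP} with the following properties. The origin is an isolated local solution of order $2$. At every $x$, the gradients $\nabla f_1(x),\dots,\nabla f_N(x)$ lie on one affine line. For any set of fewer than $\lceil N/2\rceil$ weights, there is a critical direction $v$ such that
\[
\langle z,v\rangle<0\quad\text{for all }z\in\partial^2f_\lambda(0)(v)\text{ and all $\lambda$ in the set}.
\]
\end{corollary}

\begin{proof}
Take $f_l=\varphi_l+K\sum_{j<k}x_jx_k$ from the example in Corollary~\ref{exact}. The first property is \eqref{growth}, and the second is the rank bound in Lemma~\ref{extend}. The third holds because $f_\lambda$ is also the Lagrangian of \eqref{Q}.
\end{proof}

\section{Concluding remarks}

Under the MFCQ and \eqref{R}, the cones in \cite[Theorem~3.5(ii)]{AT} can be enlarged so that $\max\{2,\lceil N/2\rceil\}$ of them fill the critical cone, and in general no smaller number does. The extremal examples have quadratic growth, and a multiplier that fails to cover $v$ gives $\langle z,v\rangle<0$ for every $z\in\partial^2\Lag(\bar x,\lambda,\mu)(v)$. So the lower bound also applies to enlargements of the strict condition in \cite[Theorem~3.5(iii)]{AT}, and to versions of the sufficient conditions \cite[Theorems~4.1 and~5.4]{AT} in which several multipliers share the critical directions.

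For twice semidifferentiable data, our two bounds differ by $3\log_2\log_2N+O(1)$, and we have not determined the exact value. We also leave open the growth of $\nu(\bar x)$ with $N$ when the number of variables is fixed.

\end{document}
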